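# A Short Deterministic Reduction from Outlier-Aware to Outlier-Free k-Median

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-median with outliers problem, up to $\ell$ points may be discarded before the rest are clustered. Zhang et al. showed that, at a loss of a factor $1+\varepsilon$ in the approximation ratio, the problem reduces to $(k\ell^{-1}+\varepsilon^{-1})^{O(\ell)}$ instances of ordinary $k$-median. Their proof combines a bi-criteria approximation algorithm, adaptive sampling, a Chernoff bound, and a transportation problem. We prove the same theorem using only the triangle inequality and counting. Farthest-first traversal divides the points into $O(k+\ell\varepsilon^{-1})$ cells, which are so small that only the number of outliers in each cell matters. The resulting reduction is deterministic, and it extends to cluster size constraints and to $k$-means.

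## Introduction

The *$k$-median* ($k$-MED) problem asks for $k$ centers that minimize the total distance from the input points to their nearest centers. A few remote points can dominate this sum and pull the centers away from the rest of the data. The *$k$-MED with outliers* ($k$-MEDOUT) problem (Charikar et al. 2001) guards against this by letting a solution ignore a bounded number of points.

**Definition 1 ($k$-MEDOUT)** *An instance $((\mathcal X,d),\mathcal P,\mathcal F,\ell,k)$ consists of a metric space $(\mathcal X,d)$, finite sets $\mathcal P,\mathcal F\subseteq\mathcal X$ of points and candidate centers, and integers $0\le\ell\le|\mathcal P|$ and $1\le k\le|\mathcal F|$. A pair $(\mathcal O,\mathcal C)$ with $\mathcal O\subseteq\mathcal P$ and $\mathcal C\subseteq\mathcal F$ is feasible if $|\mathcal O|\le\ell$ and $|\mathcal C|\le k$. The task is to minimize $\sum_{p\in\mathcal P\setminus\mathcal O}\min_{c\in\mathcal C}d(p,c)$ over feasible pairs. The case $\ell=0$ is the $k$-MED problem.*

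One way to solve $k$-MEDOUT is to list candidate sets of outliers and run a $k$-MED algorithm after deleting each of them. The length of the list is the *overhead* of the reduction. Trying all sets gives overhead $\binom{|\mathcal P|}{\ell}$. If a factor $1+\varepsilon$ may be lost in the approximation ratio, much shorter lists suffice, and they lead to *fixed-parameter tractable* (FPT) approximation algorithms (Agrawal et al. 2023; Jaiswal and Kumar 2023). The smallest overhead we know of is $(k\ell^{-1}+\varepsilon^{-1})^{O(\ell)}$, obtained by the randomized reduction of Zhang et al.

### Our Results

We give an elementary proof of the main theorem of Zhang et al. (their Theorem 1), in the following slightly stronger form.

**Theorem 1** *Let $\mathcal I=((\mathcal X,d),\mathcal P,\mathcal F,\ell,k)$ be a $k$-MEDOUT instance with $|\mathcal P\cup\mathcal F|=n$ and $\ell>0$, and let $\varepsilon\in(0,1)$ be a constant. Suppose that `Clustering` is an $\alpha$-approximation algorithm for $k$-MED that takes time $T(n-\ell,k)$ once $\ell$ points have been deleted. Then a deterministic reduction to `Clustering` finds an $\alpha(1+\varepsilon)$-approximate solution to $\mathcal I$ in time*

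$$\tau\cdot T(n-\ell,k)+O(\tau(k+\ell))+O(n(k+\ell\varepsilon^{-1})),$$

*where $\tau\le\big(e(k\ell^{-1}+6\varepsilon^{-1})\big)^{\ell}=(k\ell^{-1}+\varepsilon^{-1})^{O(\ell)}$.*

The middle term improves on the original $\tau(k\ell\varepsilon^{-1})^{O(1)}$. The absence of randomness answers a question raised by Zhang et al. If `Clustering` is itself randomized, its success probability is preserved, because the analysis relies on only one of the calls.

The FPT application of Zhang et al. follows as before. Since $(1+\varepsilon k/(6\ell))^\ell\le e^k$, we have $\tau\le e^k(6e/\varepsilon)^\ell$. Cohen-Addad et al. (2019) approximate $k$-MED within $1+2e^{-1}+\varepsilon$ in time $(k\varepsilon^{-1})^{O(k)}n^{O(1)}$. Running their algorithm and the reduction with accuracy $\varepsilon/4$ gives the following.

**Corollary 1** *For every constant $\varepsilon\in(0,1)$, $k$-MEDOUT can be approximated within $1+2e^{-1}+\varepsilon$ in time $k^{O(k)}\varepsilon^{-O(k+\ell)}n^{O(1)}$.*

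### Comparison with Earlier Work

The three earlier reductions in Table 1 start from an approximate $(k+\ell)$-median solution and then sample. Agrawal et al. (2023) build a coreset and enumerate its subsets. Jaiswal and Kumar (2023) sample the distant outliers and guess how many of the others lie near each center. They choose substitutes for the latter by minimum-cost $b$-matching. Zhang et al. sample adaptively to obtain $O(k+\ell\varepsilon^{-1})$ *anchor points*, guess a count for each, and choose substitutes by solving a transportation problem. In the last two reductions, the substitute for one outlier may itself be another outlier, so the analyses also repair a bijection by following its paths.

| Ref. | Overhead | Tools |
|---|---|---|
| Agrawal et al. (2023) | $((k+\ell)\varepsilon^{-1})^{O(\ell)}n^{O(1)}$ | $(k+\ell)$-median approximation, sampled coreset |
| Jaiswal and Kumar (2023) | $((k+\ell)\varepsilon^{-1})^{O(\ell)}$ | $(k+\ell)$-median approximation, sampling, $b$-matching, bijection repair |
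| Zhang et al. | $(k\ell^{-1}+\varepsilon^{-1})^{O(\ell)}$ | Bi-criteria approximation, adaptive sampling, Chernoff bound, transportation, bijection repair |
| This work | $(k\ell^{-1}+\varepsilon^{-1})^{O(\ell)}$ | Farthest-first traversal |

Table 1: Reductions from $k$-MEDOUT to $k$-MED.

We keep the guessing of counts from Jaiswal and Kumar, and we bound the number of guesses as Zhang et al. do. The difference is that our anchor points are close to *every* input point, whereas the earlier analyses control only the optimal outliers. Any points near an anchor can then serve as substitutes, so there is no matching to compute or repair.

The other ingredients also have precedents. Jiang and Lou (2025) construct robust coresets using partitions into parts of diameter $O(\varepsilon\cdot\mathrm{opt}/\ell)$, where $\mathrm{opt}$ is the optimal cost, and they preserve the number of points in each part. They obtain such a partition from an approximate solution by an averaging argument; see also Huang et al. (2026). Farthest-first traversal and its separation property are due to Gonzalez (1985). Running it for $k+\ell$ or more steps is a known technique for $k$-center with outliers (Malkomes et al. 2015; Ceccarello, Pietracaprina, and Pucci 2019).

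Our contribution is to observe that $O(\ell\varepsilon^{-1})$ further steps of the traversal produce such a partition with no preliminary solution, and that this partition alone yields the reduction.

## Preliminaries

Write $d(p,\mathcal C)=\min_{c\in\mathcal C}d(p,c)$ and $\mathrm{cost}(\mathcal Q,\mathcal C)=\sum_{p\in\mathcal Q}d(p,\mathcal C)$. For nonempty $\mathcal C$, the triangle inequality gives

$$|d(p,\mathcal C)-d(q,\mathcal C)|\le d(p,q).\tag{1}$$

We account for time as Zhang et al. do. A distance evaluation takes constant time. The quantity $T(n-\ell,k)$ covers one call to `Clustering` on an instance $((\mathcal X,d),\mathcal P\setminus\mathcal O,\mathcal F,0,k)$ with $|\mathcal O|=\ell$. It includes obtaining the cost of the returned solution, which both their algorithm and ours need in order to compare candidates.

## The Algorithm for Choosing Anchor Points

Algorithm 1 is farthest-first traversal. Anchor points may repeat and cells may be empty, for example when $m>|\mathcal P|$.

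> **Algorithm 1: Partitioning the points into cells**
>
> **Input:** The set $\mathcal P$ and a positive integer $m$.
>
> 1. Choose any $a_1\in\mathcal P$.
> 2. For $j=2,\dots,m$, let $a_j$ be a point of $\mathcal P$ farthest from $\{a_1,\dots,a_{j-1}\}$.
> 3. Place each $p\in\mathcal P$ in the cell $\mathcal P_i$ of a nearest anchor point $a_i$, breaking ties arbitrarily.
> 4. Return $\mathcal P_1,\dots,\mathcal P_m$.

Maintaining the nearest anchor point of each point gives running time $O(nm)$. Let

$$r=\max_{p\in\mathcal P}d(p,\{a_1,\dots,a_m\}),$$

so that every point of $\mathcal P_i$ is within distance $r$ of $a_i$. The next lemma shows that a large $r$ makes every solution expensive.

**Lemma 1** *If $r>0$, then for every feasible $(\mathcal O,\mathcal C)$, at least $m-k-\ell$ points of $\mathcal P\setminus\mathcal O$ are at distance at least $r/2$ from $\mathcal C$.*

**Proof** For $i<j$, the choice of $a_j$ gives

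$$d(a_i,a_j)\ge\max_{p\in\mathcal P}d(p,\{a_1,\dots,a_{j-1}\})\ge r.$$

Hence the $m$ anchor points are distinct, and no center is at distance less than $r/2$ from two of them. So at most $k$ of them are at distance less than $r/2$ from $\mathcal C$, and at most $\ell$ of them belong to $\mathcal O$. □

## The Cell-Based Algorithm for the k-MEDOUT Problem

Algorithm 2 guesses the number of outliers in each cell and deletes that many arbitrary points from the cell.

> **Algorithm 2: The reduction**
>
> **Input:** The instance $\mathcal I$, the number $\varepsilon$, and the algorithm `Clustering`.
>
> 1. Run Algorithm 1 with $m=k+\ell+\lceil4\ell/\varepsilon\rceil$.
> 2. For each integer tuple $(t_1,\dots,t_m)$ with $0\le t_i\le|\mathcal P_i|$ and $\sum_i t_i=\ell$:
>    - form $\mathcal O$ by taking any $t_i$ points from each $\mathcal P_i$;
>    - run `Clustering` on $((\mathcal X,d),\mathcal P\setminus\mathcal O,\mathcal F,0,k)$ to obtain $\mathcal C$.
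> 3. Return the cheapest pair $(\mathcal O,\mathcal C)$ found.

**Proof (of Theorem 1)** Let $(\mathcal O^*,\mathcal C^*)$ be an optimal solution, of cost $\mathrm{opt}$. Adding outliers or centers never increases the cost, so we may assume that $|\mathcal O^*|=\ell$ and $\mathcal C^*\neq\emptyset$. If $r>0$, Lemma 1 gives $\mathrm{opt}\ge(4\ell/\varepsilon)(r/2)$. Thus in all cases

$$2\ell r\le\varepsilon\cdot\mathrm{opt}.\tag{2}$$

Consider the iteration in which $t_i=|\mathcal O^*\cap\mathcal P_i|$ for all $i$, and let $\mathcal O$ be the set it deletes. By (1), both $\mathrm{cost}(\mathcal O,\mathcal C^*)$ and $\mathrm{cost}(\mathcal O^*,\mathcal C^*)$ are within $\ell r$ of $\sum_i t_i\,d(a_i,\mathcal C^*)$. Together with (2), this gives

$$
\begin{aligned}
\mathrm{cost}(\mathcal P\setminus\mathcal O,\mathcal C^*)
&=\mathrm{opt}+\mathrm{cost}(\mathcal O^*,\mathcal C^*)-\mathrm{cost}(\mathcal O,\mathcal C^*)\\
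&\le\mathrm{opt}+2\ell r\\
&\le(1+\varepsilon)\,\mathrm{opt}.
\end{aligned}
$$

In this iteration `Clustering` therefore finds a solution of cost at most $\alpha(1+\varepsilon)\,\mathrm{opt}$. The pair returned in step 3 is feasible and costs no more.

For the running time, view each tuple as a multiset of $\ell$ indices from $\{1,\dots,m\}$. Since $m+\ell-1\le k+6\ell/\varepsilon$, the number of such multisets is

$$\tau=\binom{m+\ell-1}{\ell}\le\left(\frac{e(m+\ell-1)}{\ell}\right)^{\ell}\le\big(e(k\ell^{-1}+6\varepsilon^{-1})\big)^{\ell}.$$

We list them as sorted sequences in lexicographic order. Generating a sequence, checking $t_i\le|\mathcal P_i|$ for the indices in it, and deleting and later restoring $\mathcal O$ take $O(\ell)$ time. Recording the best pair takes $O(k+\ell)$ time. Each iteration thus takes $T(n-\ell,k)+O(k+\ell)$ time, and step 1 takes $O(nm)=O(n(k+\ell\varepsilon^{-1}))$ time. □

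## Extensions to Cluster Size Constraints and k-Means

Lemma 1 holds for all feasible pairs, and exchanging points within a cell need not change any cluster size. The argument therefore applies to the following more general problem.

**Definition 2 (Size-constrained $(k,z)$-clustering with outliers)** *Fix $z\ge1$. An instance is a $k$-MEDOUT instance together with bounds $\mu_1,\mu_2:\mathcal F\to\mathbb Z_{\ge0}$. A solution is a feasible pair $(\mathcal O,\mathcal C)$ and an assignment $\varphi:\mathcal P\setminus\mathcal O\to\mathcal C$ such that $\mu_1(c)\le|\varphi^{-1}(c)|\le\mu_2(c)$ for all $c\in\mathcal C$. The cost to be minimized is $\sum_{p\in\mathcal P\setminus\mathcal O}d(p,\varphi(p))^z$.*

The case $z=1$ is the size-constrained problem considered by Zhang et al., and $z=2$ with vacuous bounds is $k$-means with outliers. Lower bounds can force a solution to use fewer than $\ell$ outliers, so we now allow the deletion of *at most* $\ell$ points.

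**Theorem 2** *Fix $z\ge1$ and $\varepsilon\in(0,1)$, and consider a solvable instance of Definition 2 with $|\mathcal P\cup\mathcal F|=n$ and $\ell>0$. Suppose that, on each outlier-free instance obtained by deleting at most $\ell$ points, an algorithm takes time at most $T'$ to return an $\alpha$-approximate solution and its cost, or to report that no solution exists. Then a deterministic reduction to this algorithm finds an $\alpha(1+\varepsilon)$-approximate solution in time*

$$\tau T'+O(\tau(k+\ell))+O(n(k+\ell\varepsilon^{-z})),$$

*where $\tau=(k\ell^{-1}+\varepsilon^{-1})^{O(\ell)}$ and the hidden constants depend on $z$.*

**Proof** Let $\delta=\varepsilon/(2z)$, so that $(1+\delta)^z\le e^{\varepsilon/2}\le1+\varepsilon$. Run Algorithm 2 with $m=k+\ell+\lceil\ell(4/\delta)^z\rceil$, allowing $\sum_i t_i\le\ell$ and skipping instances that have no solution. The number of tuples is at most

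$$\binom{m+\ell}{\ell}\le\big(e(k\ell^{-1}+3+(8z/\varepsilon)^z)\big)^{\ell},$$

and the time bound follows as before.

Let $(\mathcal O^*,\mathcal C^*,\varphi^*)$ be an optimal solution, of cost $\mathrm{opt}$. Since $d(p,\varphi^*(p))\ge d(p,\mathcal C^*)$, Lemma 1 gives $\mathrm{opt}\ge\ell(4/\delta)^z(r/2)^z$, which also holds when $r=0$. Equivalently, $2r\ell^{1/z}\le\delta\cdot\mathrm{opt}^{1/z}$.

In the iteration with $t_i=|\mathcal O^*\cap\mathcal P_i|$ for all $i$, each cell contains equally many points of $\mathcal O^*\setminus\mathcal O$ and $\mathcal O\setminus\mathcal O^*$. Pairing these within cells, and fixing the points outside $\mathcal O\cup\mathcal O^*$, gives a bijection $\pi:\mathcal P\setminus\mathcal O\to\mathcal P\setminus\mathcal O^*$. It moves at most $\ell$ points, each by at most $2r$.

The assignment $\varphi=\varphi^*\circ\pi$ has the same cluster sizes as $\varphi^*$, so it satisfies the bounds. By the triangle and Minkowski inequalities,

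$$\Big(\sum_{p\in\mathcal P\setminus\mathcal O}d(p,\varphi(p))^z\Big)^{1/z}\le\mathrm{opt}^{1/z}+2r\ell^{1/z}\le(1+\delta)\,\mathrm{opt}^{1/z}.$$

This outlier-free instance thus has a solution of cost at most $(1+\varepsilon)\,\mathrm{opt}$, and the call on it returns one of cost at most $\alpha(1+\varepsilon)\,\mathrm{opt}$. □

## Conclusions

After $O(k+\ell\varepsilon^{-1})$ steps of farthest-first traversal, points in the same cell are interchangeable as outliers, at a total loss of at most $\varepsilon\cdot\mathrm{opt}$. This proves the theorem of Zhang et al. and answers their questions on derandomization and on $k$-means. The argument uses the fact that many anchor points each contribute to a sum, so it does not cover $k$-center. It also leaves open whether a reduction can avoid exponential dependence on $\ell$.

## References

Agrawal, A.; Inamdar, T.; Saurabh, S.; and Xue, J. 2023. Clustering what matters: Optimal approximation for clustering with outliers. In *AAAI*, 6666–6674.

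Ceccarello, M.; Pietracaprina, A.; and Pucci, G. 2019. Solving $k$-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. *Proceedings of the VLDB Endowment*, 12(7). arXiv:1802.09205.

Charikar, M.; Khuller, S.; Mount, D. M.; and Narasimhan, G. 2001. Algorithms for facility location problems with outliers. In *SODA*, 642–651.

Cohen-Addad, V.; Gupta, A.; Kumar, A.; Lee, E.; and Li, J. 2019. Tight FPT approximations for $k$-median and $k$-means. In *ICALP*, 42:1–42:14.

Gonzalez, T. F. 1985. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38: 293–306.

Huang, L.; Jiang, Z.; Li, Y.; and Wu, X. 2026. Towards tight robust coresets for $k$-medians clustering. In *ICALP*, article 112. arXiv:2507.11260.

Jaiswal, R.; and Kumar, A. 2023. Clustering what matters in constrained settings: Improved outlier to outlier-free reductions. In *ISAAC*, 41:1–41:16.

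Jiang, S. H.-C.; and Lou, J. 2025. Coresets for robust clustering via black-box reductions to vanilla case. In *ICALP*, article 101. arXiv:2502.07669.

Malkomes, G.; Kusner, M. J.; Chen, W.; Weinberger, K. Q.; and Moseley, B. 2015. Fast distributed $k$-center clustering with outliers on massive data. In *NeurIPS*.

Zhang, Z.; Peng, H.; Liu, L.; Huang, J.; Li, X.; and Feng, Q. A more efficient reduction from outlier-aware to outlier-free $k$-median.
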